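# The complexity of min–max–min robust combinatorial optimization below the Carathéodory bound

Claude

*Autonomous unpublished manuscript*

**Abstract** In min–max–min robust optimization, $k$ solutions of a binary problem with $n$ variables are prepared in advance, and the best one is used once the costs are known. For convex uncertainty sets, Buchheim and Kurtz showed that the case $k\ge n+1$ is solvable in polynomial time, given linear optimization oracles for the feasible set and the uncertainty set. We determine the complexity in this oracle model for all remaining $k$. For every $k\le n$, solving the problem to polynomially many digits requires $2^{\Omega(nk)}$ oracle calls, even with randomization. This matches complete enumeration up to a constant factor in the exponent. The complexity thus rises to $2^{\Theta(n^2)}$ at $k=n$ and becomes polynomial at $k=n+1$. Under the Exponential Time Hypothesis, the case $k=n$ cannot be solved in time $2^{o(n^2/\log n)}$, even for a single cardinality constraint and a Euclidean ball as uncertainty set. Finally, an oracle-polynomial algorithm needs $n-O(\sqrt{n\log n})$ solutions in the worst case merely to be as good as the best single solution.

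**Keywords** Robust optimization · $k$-Adaptability · Oracle complexity

**Mathematics Subject Classification** 90C27 · 90C60 · 68Q17

## 1 Introduction

Robust optimization protects a decision against all scenarios in a given uncertainty set [4, 15]. For a combinatorial problem with feasible set $X\subseteq\{0,1\}^n$ and a set $U\subseteq\mathbb R^{n+1}$ of possible affine cost functions, the classical model is

$$\min_{x\in X}\ \max_{(c,c_0)\in U}\ c^\top x+c_0. \tag{M$^2$}$$

This model is often conservative, and it is NP-hard for many sets $X$ over which linear optimization is easy.

In the $k$-adaptability approach of Bertsimas and Caramanis [6], the decision maker prepares $k$ solutions and chooses among them after seeing the scenario. Hanasusanto et al. [12] proved that $n+1$ solutions give full adaptivity under objective uncertainty. Buchheim and Kurtz [7] studied the version without first-stage variables,

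$$\min_{x^{(1)},\dots,x^{(k)}\in X}\ \max_{(c,c_0)\in U}\ \min_{i=1,\dots,k}\ c^\top x^{(i)}+c_0, \tag{M$^3$}$$

with the aim of determining its complexity for convex $U$. They showed that it is NP-hard for each fixed $k$, but solvable in oracle-polynomial time for $k\ge n+1$.

These results suggest that the problem becomes easier as $k$ approaches $n$. Kurtz [16] asked explicitly for the complexity at intermediate values of $k$. He derived approximation guarantees that improve with $k$. He also gave a polynomial algorithm for the case where $n-k$, the accuracy and a bound on the costs are fixed and all solutions are sparse. Other work concerns exact algorithms for small $k$ [1, 9], the number of policies needed in two-stage problems [17], and complexity classes of general $k$-adaptability problems [18]. To our knowledge, no lower bound of the form $2^{\omega(n)}$ was known for (M$^3$), whereas enumeration examines up to $2^{nk}$ tuples.

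Our main result is that enumeration is optimal in the oracle model of [7], up to a constant factor in the exponent, for every $k\le n$ (Theorem 2). As in [7], the algorithm may be asked for polynomially many digits of accuracy. In particular, one additional solution separates complexity $2^{\Theta(n^2)}$ from polynomial time. The proof shows that the convex combinations of $k$ solutions can look locally like a prescribed hyperplane arrangement, with one hyperplane for each solution of a linear system.

The feasible set in Theorem 2 is constructed for the purpose, and we do not know an efficient implementation of its oracle. However, up to logarithmic factors in the exponent, the jump already occurs for the single constraint $x_1+\dots+x_r\le1$. We prove this for explicit uncertainty sets under the Exponential Time Hypothesis (Theorem 3), and unconditionally for uncertainty sets given by an oracle (Theorem 4).

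One may then ask only for $k$ solutions that together are as good as the optimum of (M$^2$). We show that this takes $2^{\Omega((n-k)^2/n)}$ oracle calls (Theorem 5). Even for this weaker goal, the number $n+1$ is therefore asymptotically optimal. All our instances use costs of both signs.

The closest earlier results concern degeneracy. Mere NP-hardness for $k=n$ can be extracted from the hardness of degeneracy testing in linear programming [8]. Erickson and Seidel [10] proved that enumeration is optimal, for sidedness queries, when detecting affine degeneracies among real points in fixed dimension. In Theorem 2 the points are binary and known to the algorithm, and only the convex objective is hidden.

## 2 Preliminaries

Throughout, $U$ is non-empty, compact and convex, and logarithms are binary. Let

$$f_U(x):=\max_{(c,c_0)\in U}c^\top x+c_0,$$

and let $X(k)$ be the set of convex combinations of at most $k$ elements of $X$. Every maximum of finitely many affine functions equals $f_U$ for the convex hull $U$ of their coefficient vectors. The minimax theorem gives the following reformulation.

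**Lemma 1** [7, 12] *The objective value of $x^{(1)},\dots,x^{(k)}$ in (M$^3$) is the minimum of $f_U$ over their convex hull. Hence the optimal value of (M$^3$) is $\min_{x\in X(k)}f_U(x)$.*

In the *oracle model*, $U$ is scaled to lie in the unit ball. The oracle for $X$ returns a minimizer of a given linear function. The oracle for $U$ returns, for given $x$, a scenario attaining $f_U(x)$. An algorithm solves (M$^3$) *to accuracy $\varepsilon$* if, with probability at least $1/2$, it returns $k$ elements of $X$ whose objective value exceeds the optimum by at most $\varepsilon$. We count oracle calls in the worst case. Our lower bounds on this number allow unlimited computation between calls.

**Theorem 1** [7] *If $\operatorname{conv}(X)$ is full-dimensional and $k\ge n+1$, then (M$^3$) can be solved to accuracy $\varepsilon$ in oracle time polynomial in $n$ and $\log(1/\varepsilon)$.*

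For $k\le n$, we can list $X$ with $2^n$ calls, one for each cost vector in $\{-1,1\}^n$. We can then minimize $f_U$ over the convex hull of each $k$-tuple by the ellipsoid method [11]. This takes oracle time

$$2^{nk}\cdot\operatorname{poly}(n,\log(1/\varepsilon)). \tag{1}$$

To obtain lower bounds, we delete one scenario from a long list. This adapts a standard argument that relates oracle complexity to Helly numbers; compare [2].

**Lemma 2** *Let $f_0$ be a maximum of finitely many affine functions, let $(\ell_a)_{a\in S}$ be a finite family of affine functions, and let $V\subseteq S$ and $\delta>0$. Assume that*

1. *every $x\in X(k)$ with $f_0(x)<0$ satisfies $\ell_a(x)=0$ for some $a\in S$;*
2. *for every $v\in V$, some $x\in X(k)$ satisfies $f_0(x)\le-\delta$ and $\ell_a(x)\le-\delta$ for all $a\in S\setminus\{v\}$.*

*If all coefficient vectors have norm at most $R$, then solving (M$^3$) on $X$ to accuracy $\delta/(2R)$ requires at least $|V|/2-1$ calls of the oracle for $U$.*

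*Proof* We omit the common scaling factor $1/R$. Let $f$ be the maximum of $f_0$ and all $\ell_a$, and let $f_v$ be the same maximum without $\ell_v$. By the second assumption, a correct output for $f_v$ has a point $x_v$ with $f_v(x_v)<0$ in its convex hull. The first assumption then gives $\ell_v(x_v)=0$.

No tuple is correct for two different $v,v'\in V$. Otherwise the midpoint of $x_v$ and $x_{v'}$ would belong to $X(k)$ and have a negative value of $f$, contradicting the first assumption.

Order all affine pieces, and let each oracle return the first maximizing piece. Suppose that the algorithm makes at most $T$ calls. Fix its random bits and run it on $f$. Unless $\ell_v$ is returned in this run, the run on $f_v$ is identical. The algorithm is therefore correct for at most $T+1$ elements $v\in V$. Averaging over the random bits yields $T+1\ge|V|/2$. □

In our constructions, the first $r$ coordinates of a feasible solution form a vector in $\{0,e_1,\dots,e_r\}$. The solution has *class* $i$ if this vector is $e_i$, and class $0$ if it is zero. For a convex combination we denote these coordinates by $z$ and put $z_0:=1-\sum_{i=1}^r z_i$. Thus $z_i$ is the total weight of class $i$. The next two examples have $r=k-1$. A point of $X(k)$ with $z_0,\dots,z_r>0$ then uses exactly one solution of each class.

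*Example 1* Let $X$ consist of the points $(0,y)$ with $y\in\{0,1\}^{n-k+1}$ and the points $(e_i,0)$. For $x=(z,\xi)$ and $v\in\{0,1\}^{n-k+1}$, set

$$f_0:=\max_{0\le i<k}(-z_i),\qquad \ell_v:=-\sum_{j:v_j=0}\xi_j-\sum_{j:v_j=1}(z_0-\xi_j).$$

If $x\in X(k)$ and $f_0(x)<0$, then $\xi=z_0y$ for a binary $y$, so $\ell_v(x)=-z_0\|y-v\|_1$. Choosing all $z_i=1/k$ and $y=v$ shows that Lemma 2 applies with $\delta=1/k$ and $|V|=2^{n-k+1}$.

*Example 2* Let $k\ge2$ and $X=\{0,e_1,\dots,e_{k-1}\}\times\{0,1\}^{n-k+1}$. Put $j:=\lfloor k/2\rfloor$ and $\rho:=1/(4k^2)$. For the $j$-element subsets $I$ of $\{0,\dots,k-1\}$, define

$$f_0:=\max\Big\{\big|x_k-\tfrac jk\big|,\ \max_{0\le i<k}\big|z_i-\tfrac1k\big|\Big\}-\rho,\qquad \ell_I:=x_k-\sum_{i\in I}z_i.$$

If $x\in X(k)$ and $f_0(x)<0$, then $x_k=\sum_{i\in I}z_i$ for some set $I$. Since $\big||I|-j\big|\le k(k+1)\rho<1$, this set has $j$ elements. Conversely, given $I$, put $\delta:=\rho/(2k)$ and choose

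$$z_i:=\tfrac1k+\delta\big(\tfrac jk-\mathbf 1_{i\in I}\big),\qquad x_k:=\sum_{i\in I}z_i.$$

Then $f_0\le-\rho/2$ and $\ell_{I'}=-\delta|I\setminus I'|$. So Lemma 2 applies with $|V|=\binom kj$.

Using Example 1 for $k\le n/2$ and Example 2 otherwise, we obtain

**Corollary 1** *For every $k\le n$, solving (M$^3$) to a suitable accuracy of order $n^{-4}$ requires $2^{\Omega(n)}$ calls of the oracle for $U$.*

## 3 Complexity for $k\le n$

In Example 2, each of the $k$ solutions contributes one hidden bit. We now show that each can contribute $\Omega(n)$ bits, even if $k=n$.

**Theorem 2** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all $1\le k\le n$. There are a set $X\subseteq\{0,1\}^n$ with full-dimensional convex hull and an accuracy $\varepsilon=2^{-\operatorname{poly}(n)}$ such that solving (M$^3$) on $X$ to accuracy $\varepsilon$ requires at least $2^{cnk}$ calls of the oracle for $U$. This holds even if $X$ is known and $U$ is a polytope.*

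The difficulty for large $k$ is that $X(n)$ contains pieces of every hyperplane spanned by $X$, and we have no useful description of all these hyperplanes. In Sect. 3.1 we find a small box in which they can be described exactly. The theorem follows in Sect. 3.2.

### 3.1 The local structure of $X(k)$

We first need a hyperplane that is spanned by binary points and whose normal has prescribed small entries. Let $s\ge1$ and $0\in J\subseteq\{0,\dots,s-1\}$. Put $H:=2^s$ and

$$W:=\{2^j\mid j\in J\}\cup\{H\}\cup\{H+2^l\mid 0\le l\le s\}.$$

Let $m:=4|W|=4(|J|+s+2)$. Let $g\in\mathbb Z^m$ list every element of $W$ four times, with $g_1=1$, and put $h:=2\sum_{\omega\in W}\omega$.

**Lemma 3** *In time polynomial in $s$, we can compute linearly independent vectors $y^1,\dots,y^m\in\{0,1\}^m$ with $g^\top y^i=h$ for all $i$.*

*Proof* We list $O(m)$ binary solutions of $g^\top y=h$. The first selects two copies of each element of $W$. Next come all vectors obtained from it by changing the selected pair for one element. Finally, consider the relations

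$$2(H+2^l)-(H+2^{l+1})-H=0\qquad(0\le l<s),$$
$$(H+2^s)-2H=0,\qquad (H+2^j)-H-2^j=0\qquad(j\in J).$$

Each has the form $\sum_{\omega\in W}c_\omega\omega=0$ with $|c_\omega|\le2$. For each of them we list a vector selecting $2+c_\omega$ copies of every $\omega$.

Suppose that $v^\top y$ is constant on the list. Then $v$ has a common value $v_\omega$ on the four copies of $\omega$, and these values satisfy the same relations. With $\beta:=v_{H+1}-v_H$, the relations give successively

$$v_{H+2^l}-v_H=2^l\beta,\qquad v_H=2^s\beta,\qquad v_{2^j}=2^j\beta.$$

Thus $v=\beta g$, and the list affinely spans the hyperplane $g^\top y=h$. Any $m$ affinely independent members are linearly independent because $h\ne0$. □

Now let $r\ge1$, $n\ge r+m$ and $\emptyset\ne Y\subseteq\{0,1\}^m$. Define

$$X:=\Big(\big(\{0\}\times\{0,1\}^m\big)\cup\big(\{e_1,\dots,e_r\}\times Y\big)\Big)\times\{0,1\}^{n-r-m}. \tag{2}$$

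Its convex hull is full-dimensional. Let $Aa=b$ be an integer system in $r$ unknowns, where the first row of $A$ is the all-ones vector. Put

$$G:=\{g^\top y\mid y\in Y\},\qquad S:=\{a\in G^r\mid Aa=b\}.$$

We treat two values of $k$ at once. Each comes with a linear map $\pi:\mathbb R^n\to\mathbb R^k$ and a vector $\hat g\in\mathbb Z^{k-r}$:

- for $k=r+m$, let $\pi(z,y,y'):=(z,y)$ and $\hat g:=g$;
- for $k=r+1$, let $\pi(z,y,y'):=(z,g^\top y)$ and $\hat g:=1$.

For $(z,\xi)\in\mathbb R^r\times\mathbb R^{k-r}$ and $a\in\mathbb Z^r$, define

$$\ell_a(z,\xi):=\hat g^\top\xi-h-\sum_{i=1}^r(a_i-h)z_i.$$

**Lemma 4** *In time polynomial in $n$ and the encoding length of $(A,b)$, we can compute $\bar u\in\mathbb Q^k$ and a rational $\rho>0$ such that $\ell_a(\bar u)=0$ for all $a\in S$ and, whenever $\|u-\bar u\|_\infty\le\rho$,*

$$u\in\pi(X(k))\iff \ell_a(u)=0\ \text{ for some }a\in S.$$

*Proof* Let $\bar y$ be the average of $y^1,\dots,y^m$, and let $u^0:=\pi(0,\bar y,0)$. For each row $A_j$ of $A$, in the given order, define

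$$d_j:=\Big(A_j^\top,\ \big(b_j-h\textstyle\sum_iA_{ji}\big)e_1\Big)\in\mathbb Z^k.$$

If $k=r+m$, append the directions $(0,y^i-y^1)$ for $i=2,\dots,m$. Call the whole list $d_1,\dots,d_p$, and put

$$D:=\max_j\|d_j\|_\infty,\qquad \Gamma:=n!\,\|g\|_1^n,\qquad \eta:=\frac1{4n^2\Gamma D},$$
$$\bar u:=u^0+\sum_{j=1}^p\eta^jd_j,\qquad \rho:=\eta^{p+1}.$$

Every $\ell_a$ vanishes at $u^0$. Since $\hat g_1=1$, its linear part has value $b_j-A_ja$ on the direction belonging to row $j$. It has value zero on the appended directions. Hence $\ell_a(\bar u)=0$ for $a\in S$.

Let $u=(z,\xi)$ with $\|u-\bar u\|_\infty\le\rho$. Then $\|u-u^0\|_\infty\le2\eta D$, so $z_0\ge1/2$. As the first row of $A$ consists of ones, we also have $z_i\ge\eta-2\eta^2D>0$ for $i=1,\dots,r$.

Assume first that $u$ is a convex combination of $k$ points of $\pi(X)$. These are integer points of $\mathbb R^k$ with entries between $0$ and $\|g\|_1$. By Cramer's rule, some non-zero affine function $\psi$, with integer coefficients of absolute value at most $\Gamma$, vanishes on all of them. Denoting its linear part by $\psi'$, we have

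$$0=\psi(u)=\psi(u^0)+\sum_{j=1}^p\eta^j\psi'(d_j)+\psi'(u-\bar u). \tag{3}$$

Number the terms on the right by $0,\dots,p+1$. We have $m\psi(u^0)\in\mathbb Z$ and $\psi'(d_j)\in\mathbb Z$. So a non-zero term with index $j\le p$ has absolute value at least $\eta^j/n$. All later terms together have absolute value at most $2n\Gamma D\eta^{j+1}=\eta^j/(2n)$. Therefore (3) forces

$$\psi(u^0)=0,\qquad\psi'(d_1)=\dots=\psi'(d_p)=0. \tag{4}$$

It follows that $\psi(z,\xi)=\alpha^\top z+t(\hat g^\top\xi-h)$ for some $\alpha\in\mathbb R^r$ and $t\in\mathbb R$. For $k=r+1$ this only uses $\psi(u^0)=0$. For $k=r+m$ it also uses that the vectors $y^i-y^1$ span $g^\perp$.

Since $z_i>0$, one of the $k$ points has class $i$, for each $i\ge1$. Evaluating $\psi$ there gives $\alpha_i=-t(a_i-h)$ with $a_i\in G$. Thus $\psi=t\ell_a$, and $t\neq0$. Now (4) gives $Aa=b$. Hence $a\in S$ and $\ell_a(u)=0$.

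Conversely, let $\ell_a(u)=0$ with $a\in S$, and choose $\tilde y^i\in Y$ with $g^\top\tilde y^i=a_i$. If $k=r+1$, then

$$u=z_0(0,h)+\sum_{i=1}^rz_i(e_i,a_i)\in\pi(X(k)).$$

If $k=r+m$, put $y^*:=(\xi-\sum_{i=1}^rz_i\tilde y^i)/z_0$. The equation $\ell_a(u)=0$ says that $g^\top y^*=h$. Moreover,

$$\|y^*-\bar y\|_\infty=\frac1{z_0}\Big\|\xi-\bar y-\sum_{i=1}^rz_i(\tilde y^i-\bar y)\Big\|_\infty\le4(r+1)\eta D\le\frac1{n\Gamma}.$$

Write $y^*=\sum_j\lambda_jy^j$. Multiplying by $g^\top$ gives $\sum_j\lambda_j=1$. The inverse of the binary matrix $(y^1,\dots,y^m)$ has entries of absolute value at most $(m-1)!$. Hence $|\lambda_j-1/m|\le m!/(n\Gamma)\le1/m$, so $\lambda\ge0$. Consequently,

$$u=\sum_{i=1}^rz_i(e_i,\tilde y^i)+\sum_{j=1}^mz_0\lambda_j(0,y^j)$$

is a convex combination of $r+m$ points of $\pi(X)$. □

### 3.2 Hiding one of many scenarios

**Lemma 5** *In the setting of Lemma 4, let $V$ be the vertex set of $\operatorname{conv}(S)$. Then solving (M$^3$) on $X$ to accuracy $\varepsilon$ requires at least $|V|/2-1$ calls of the oracle for $U$, for some $\varepsilon$ with $\log(1/\varepsilon)$ polynomial in $n$ and the encoding length of $(A,b)$.*

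*Proof* We apply Lemma 2 to $f_0(x):=\|\pi(x)-\bar u\|_\infty-\rho$ and the functions $\ell_a\circ\pi$ for $a\in S$. Its first assumption holds by Lemma 4.

For $v\in V$, the system $(a-v)^\top\zeta\ge1$, $a\in S\setminus\{v\}$, is feasible. By Cramer's rule it has a solution with $\|\zeta\|_\infty\le\Gamma$. Put $\delta:=\rho/(2n\Gamma^2)$ and

$$u:=\bar u+\delta\Big(\zeta,\ \big(\textstyle\sum_i(v_i-h)\zeta_i\big)e_1\Big).$$

Then $\|u-\bar u\|_\infty\le\rho/2$, and $\ell_a(u)=\delta(v-a)^\top\zeta$ for all $a\in S$. In particular $\ell_v(u)=0$, so $u=\pi(x)$ for some $x\in X(k)$. This $x$ satisfies the second assumption. Finally, $\delta$ and all coefficients have polynomial encoding length. □

It remains to make $V$ large. We encode a number together with its square, as Kortenkamp et al. [14] did to obtain large projections of 0/1-polytopes. We then select many points on a sphere by the pigeonhole principle, following Behrend [3].

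For $2\le k\le n$ and $m\le n/4$, we always choose

$$r:=\begin{cases}k-1&\text{if }k<n/2,\\ k-m&\text{if }k\ge n/2.\end{cases} \tag{5}$$

Then $r\ge k/2$ and $r+m\le n$, and $k$ is one of the two values covered by Lemma 4.

*Proof (of Theorem 2)* For $k\le4$ the result follows from Example 1. Let $k\ge5$. Put $w:=\lfloor n/200\rfloor$, $N:=2^w$, $s:=5w$ and $J:=\{0,\dots,s-1\}$. For large $n$ we have $m=40w+8\le n/4$, and (5) gives $4\le r\le N/2$.

For $t\in\{0,\dots,N-1\}$, define $\gamma(t):=N^4t+t^2<2^s$. All powers of two below $2^s$ occur in $g$. We can therefore choose $Y$ such that $G=\{\gamma(0),\dots,\gamma(N-1)\}$.

For $t\in\{0,\dots,N-1\}^r$, the pair $(\sum_it_i,\sum_it_i^2)$ takes at most $r^2N^3$ values. Choose a most frequent pair $(b',b'')$, and let the system $Aa=b$ be the single equation

$$a_1+\dots+a_r=N^4b'+b''.$$

Since $\sum_it_i^2<N^4$, the set $S$ consists precisely of the vectors $(\gamma(t_1),\dots,\gamma(t_r))$ with $\sum_it_i=b'$ and $\sum_it_i^2=b''$. For large $n$ it follows that

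$$|S|\ge N^{r-3}/r^2\ge N^{r/8}=2^{\Omega(nk)}.$$

Let $t\ne t'$ define two elements of $S$. As $\|t\|_2=\|t'\|_2$, we have

$$\sum_it_i\big(\gamma(t_i)-\gamma(t_i')\big)=\frac{N^4}2\|t-t'\|_2^2+\sum_it_i\big(t_i^2-(t_i')^2\big)>\frac{N^4}2-rN^3\ge0.$$

Every element of $S$ is thus the unique maximizer of a linear function over $S$, and hence a vertex of $\operatorname{conv}(S)$. Lemma 5 completes the proof. □

Together with (1) and Theorem 1, this covers all values of $k$.

**Corollary 2** *For accuracy $2^{-P(n)}$, with $P$ a sufficiently large fixed polynomial, the oracle complexity of (M$^3$) on full-dimensional instances is $2^{\Theta(nk)}$ for $1\le k\le n$ and polynomial for $k\ge n+1$.*

High accuracy is necessary for this conclusion. The function $f_U$ is 1-Lipschitz, so its values on a grid of $O(\sqrt n/\varepsilon)^n$ points determine it to within $\varepsilon/2$ on $[0,1]^n$. For the accuracy in Corollary 1, the number of calls therefore lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$.

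If the uncertain constant $c_0$ is absent, as in [16], the polynomial case begins at $k=n$ [7]. We can simulate $c_0$ by one variable fixed to $1$. In that model, the bound $2^{\Omega(nk)}$ thus holds for all $k\le n-1$.

## 4 Hardness for a single cardinality constraint

We now take $Y=\{0,1\}^m$ in (2), which gives

$$X_{n,r}:=\{x\in\{0,1\}^n\mid x_1+\dots+x_r\le1\}.$$

Linear optimization over this set takes linear time. It is affinely equivalent to the set of source–sink paths, and to the set of spanning trees, of a chain consisting of one bundle of $r+1$ parallel edges and $n-r$ pairs of parallel edges.

We use the Exponential Time Hypothesis (ETH) through its consequence that 3-SAT with $\mu$ clauses cannot be decided in time $2^{o(\mu)}$ [13].

**Theorem 3** *Let $k(n)$ be computable in time polynomial in $n$, with $1\le k(n)\le n$ and $k(n+1)\le2k(n)$. Consider (M$^3$) with $k=k(n)$, with $X=X_{n,r}$ for a given $r$, and with $U$ the convex hull of at most $2n$ given rational points. Deciding whether the optimal value is at most zero is NP-hard. Under ETH, it cannot be done in time $2^{o(nk/\log n)}$ times a polynomial in the input length.*

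The reduction has to fit about $nk/\log n$ clauses into dimension $n$. For $w\ge1$, let $s:=4w$ and $J:=\{0,4,\dots,4w-4\}$, so that $m=20w+8$. A *word* is a number $\sum_{j<w}\beta_j16^j$ with digits $\beta_j\in\{0,1\}$.

**Lemma 6** *There is a constant $C_1$ with the following property. Given a 3-CNF formula with $\mu\ge2$ clauses and $\nu\le3\mu$ variables, and given $r\ge C_1(\mu/w+1)\log\mu$, we can compute in time polynomial in $(\mu,w,r)$ a system $Aa=b$ as in Sect. 3.1 such that $S\ne\emptyset$ if and only if the formula is satisfiable. If $qw\le\nu$, the projection of $S$ onto its first $q$ coordinates consists of those tuples of words whose digits are the first $qw$ entries of a satisfying assignment.*

*Proof* Every word belongs to $G$. Pair each unknown $a$ introduced below with a new unknown $a'$, and impose $a+a'=\sum_{j<w}16^j$. Elements of $G$ are non-negative, so $a,a'<H$. Both are therefore sums of the entries $16^j$ of $g$ and have hexadecimal digits at most $4$. No carry occurs in $a+a'$, so the equation restricts $a$ precisely to words.

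Prepend the clauses $\chi\vee\chi\vee\neg\chi$ for all variables $\chi$, in their given order, and let $\mu':=\mu+\nu$. Assign position $i\mu'+j$ to literal $i\in\{0,1,2\}$ of clause $j\in\{0,\dots,\mu'-1\}$. Let $P$ be the least power of two with $P\ge3\mu'$.

A *string* is a linear expression $\sum_i16^{w(i-1)}a_i$ in $\lceil P/w\rceil$ new words. For a set $I$ of positions, write $[I]:=\sum_{j\in I}16^j$. We can confine the non-zero digits of a string $Z$ to $I$ by the equation $Z+Z'=[I]$ with a new string $Z'$. Each equation below has at most three summands with digits in $\{0,1\}$ on either side. It thus holds if and only if it holds digit by digit.

The first string $Z$ stores at each position the value of the variable occurring there. Let $I^+$ and $I^-$ be the positions of positive and negative literals, and let $I_0:=\{0,\dots,\mu'-1\}$. Take strings $Z^\pm$ confined to $I^\pm$, strings $L_0,L_1,L_2$ confined to $I_0$, and strings $L,R,R'$. Impose

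$$Z=Z^++Z^-,\qquad Z^++[I^-]=Z^-+L,$$
$$L=L_0+16^{\mu'}L_1+16^{2\mu'}L_2,\qquad L_0+L_1+L_2=[I_0]+R+R'.$$

Then $L$ stores the values of the literals. The last equation is solvable exactly if every clause contains a true literal.

It remains to ensure that all occurrences of a variable agree. This means that $Z$ is invariant under a permutation of $\{0,\dots,P-1\}$ which cycles through the occurrences of each variable. By Beneš's theorem [5], every permutation of this set is a product of $2\log P-1$ stages. Each stage exchanges disjoint pairs $\{j,j+d\}$, $j\in I$, with a common distance $d$. It maps a string $Q$ to a string $Q'$ exactly if

$$Q=E+F+16^dF',\qquad Q'=E+F'+16^dF$$

for strings $F,F'$ confined to $I$ and a string $E$ confined to the unmoved positions. We chain these equations, starting and ending with $Z$.

We have used $O(\log\mu)$ strings, hence $O((\mu/w+1)\log\mu)$ unknowns. Fix all remaining unknowns to zero. The sum of these fixing equations and all pairing equations is a valid equation with all coefficients equal to one, which we put first. The claim about the projection holds because the first $\nu$ digits of $Z$ are the assignment. □

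*Proof (of Theorem 3)* Consider a formula with $\mu$ clauses, where $\mu$ is large, and let $C$ be a sufficiently large constant. Choose the least $n\ge2$ with $nk(n)/\log n\ge C\mu$, and write $k=k(n)$. Then $n$ is polynomial in $\mu$, we have $\log\mu\le2\log n$, and minimality gives $nk/\log n\le4C\mu$. It therefore suffices to construct an equivalent instance with these values of $n$ and $k$ in polynomial time.

Suppose that $k\ge8C_1\log n$. Put $w:=\lfloor n/200\rfloor$ and choose $r$ by (5). For large $C$,

$$C_1(\mu/w+1)\log\mu\le\frac{2C_1nk}{Cw}+2C_1\log n\le\frac k2\le r.$$

Apply Lemmas 6 and 4, and let $f_U(x):=\|\pi(x)-\bar u\|_\infty$. The optimal value is at most zero if and only if $\bar u\in\pi(X(k))$. By Lemma 4 this is equivalent to $S\ne\emptyset$, and hence to satisfiability.

Suppose now that $k<8C_1\log n$. Then $k\le n/2$ and $n\ge6\mu$. Take $r:=k-1$, write $x=(z,\xi)$, and identify the variables of the formula with coordinates of $\xi$. Read literals as $\xi_j$ or $1-\xi_j$. Let $f_U$ be the maximum of the functions $|z_i-1/(4k)|$ for $1\le i\le r$ and, for each clause, one minus the sum of its literals.

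Using the same satisfying assignment in all $k$ classes gives a point with $f_U\le0$. Conversely, a point of $X(k)$ with $f_U\le0$ uses one solution of each class, and the solution of class $0$ has weight greater than $3/4$. A clause violated by this solution would have literal sum less than $3/4$. So this solution satisfies the formula. □

**Corollary 3** *For $k=n$, Theorem 3 also holds if $U$ is a Euclidean ball.*

*Proof* Here $\pi$ is the identity. Let $U$ be the ball with center $-(\bar u,1)$ and radius $\|(\bar u,1)\|_2$. Then

$$f_U(x)=\|(\bar u,1)\|_2\,\|(x,1)\|_2-(\bar u,1)^\top(x,1).$$

By the Cauchy–Schwarz inequality, $f_U(x)\le0$ if and only if $x=\bar u$. □

If $U$ is given by an oracle, no complexity assumption is needed.

**Theorem 4** *For all large $n$ there is an $r$ such that solving (M$^3$) on $X_{n,r}$ with $k=n$, to a suitable accuracy $2^{-\operatorname{poly}(n)}$, requires $2^{\Omega(n^2/\log^3n)}$ calls of the oracle for $U$.*

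*Proof* Let $w:=\lfloor n/200\rfloor$, $r:=n-m$ and $q:=\lfloor c'n/\log^3n\rfloor$ for a small constant $c'>0$. For some integer $B$, at least $2^{qw}/(q2^{8w})$ tuples of $q$ words satisfy $a_1^2+\dots+a_q^2=B$.

Integers with $4w$ bits can be multiplied by Boolean circuits of size $O(w\log^2w)$ [19]. Introducing one variable per gate, we can thus express this equation by a 3-CNF formula with $O(qw\log^2w)$ clauses, whose first $qw$ variables are the digits. For small $c'$, Lemma 6 applies.

The projection of $S$ onto its first $q$ coordinates then consists of $2^{\Omega(qw)}$ points on a sphere, all of which are vertices of their convex hull. A polytope has at least as many vertices as any of its projections, so the result follows from Lemma 5. □

We do not know whether the logarithmic factors in this section can be removed, or whether comparable bounds hold for $X=\{0,1\}^n$ and $k=n$.

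## 5 Matching the min–max optimum for $k<n+1$

By Theorem 1, one can efficiently find $n+1$ solutions whose value is at most the optimum of (M$^2$), up to the chosen accuracy. We show that substantially fewer solutions do not suffice. In contrast to the previous sections, $U$ is now known and a feasible solution is hidden.

**Theorem 5** *Let $1\le k<n$. There is a polytope $U$ with at most $2n$ vertices with the following property. Suppose that an algorithm returns, for every $X\subseteq\{0,1\}^n$ and with probability at least $1/2$, a set of $k$ solutions whose value in (M$^3$) exceeds the optimum of (M$^2$) by at most $1/(3n^2)$. Then it makes at least*

$$2^{\lfloor(n-k)^2/(8n)\rfloor-2}-1$$

*calls of the oracle for $X$. In particular, polynomially many calls can suffice only if $k\ge n-O(\sqrt{n\log n})$.*

*Proof* Put

$$\Delta:=n-k,\quad L:=\lceil3n/\Delta\rceil-1,\quad d:=\lfloor n/(L+1)\rfloor,\quad t:=\lfloor\Delta^2/(8n)\rfloor-1.$$

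We may assume $t\ge1$. Since $d\le\Delta/3$ and $(t+1)L\le\Delta/2$, we have

$$(d-t)L\ge n-d-(t+1)L>k. \tag{6}$$

Form $d$ blocks of coordinates $(x_{i,0},\dots,x_{i,L})$, and fix all other coordinates to zero. For $j\ge1$, a *filler of type $(i,j)$* is a binary vector whose block $i$ has a single one, in position $j$, and whose other blocks are constant. A *trigger* is a binary vector in which at least $d-t$ blocks equal $(1,0,\dots,0)$ and the other blocks are constant. Let $X_0$ consist of all fillers and triggers.

For $v\in\{0,1\}^d$, let $x^v$ be constantly $v_i$ on block $i$, and put $X_v:=X_0\cup\{x^v\}$. Define $U$ by

$$f_U(x):=\tfrac12\max_{i,j}|x_{i,j}-x_{i,0}|.$$

On $X_v$, the optimum of (M$^2$) is zero.

We first show that every correct output contains $x^v$. Let $x$ be a convex combination of $k$ elements of $X_0$, let $\varphi:=2f_U(x)$, and let $\tau$ be the total weight of the triggers. By (6), there are $t+1$ blocks in each of which some filler type is missing. If type $(i,j)$ is missing, then $x_{i,0}-x_{i,j}$ is the weight of the triggers that are non-constant on block $i$. Each trigger is non-constant on one of these $t+1$ blocks, so $\tau\le(t+1)\varphi$. The fillers of any one type have total weight at most $\tau+\varphi$. Hence

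$$1\le\tau+dL(\tau+\varphi)\le(dL+1)(t+2)\varphi\le n^2\varphi,$$

which gives $f_U(x)\ge1/(2n^2)$.

Next we show that a single query rarely reveals $x^v$. Given a cost vector $c$, put $\bar c_i:=\sum_jc_{i,j}$, and let $v^*$ minimize $c^\top x^v=\sum_i\bar c_iv_i$. Let $I$ consist of $t$ blocks with largest $|\bar c_i|$, and let $\theta:=\min_{i\in I}|\bar c_i|$.

For each $i\notin I$ and $j\ge1$, take the filler of type $(i,j)$ that agrees with $x^{v^*}$ outside block $i$. Add the trigger that agrees with $x^{v^*}$ on $I$ and is non-constant on all other blocks. Let $\bar x$ be the average of these $(d-t)L+1$ points. It agrees with $x^{v^*}$ on $I$. On a block $i\notin I$, the $L+1$ non-constant contributions sum to the all-ones vector. So $\bar x$ is constant there, with a value within $1/(d-t)$ of $v_i^*$. Consequently,

$$\min_{x\in X_0}c^\top x\le c^\top\bar x\le c^\top x^{v^*}+\frac1{d-t}\sum_{i\notin I}|\bar c_i|\le c^\top x^{v^*}+\theta.$$

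If $v$ differs from $v^*$ somewhere on $I$, then $c^\top x^v\ge c^\top x^{v^*}+\theta$. Thus $x^v$ is strictly cheaper than all of $X_0$ for at most a fraction $2^{-t}$ of the vectors $v$.

Let the oracle for $X_v$ return a fixed minimizer over $X_0$ unless $x^v$ is strictly cheaper. Fix the random bits of an algorithm making at most $T$ calls. For all but a fraction $T2^{-t}$ of the vectors $v$, its run on $X_v$ equals its run on $X_0$. The output of the latter run is correct for at most one $v$. Averaging gives $1/2\le T2^{-t}+2^{-d}\le(T+1)2^{-t}$, which proves the result. □
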